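# A Short Proof of the Approximation Guarantee for Network Interdiction against a Boundedly Rational Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg network interdiction game, a defender covers critical nodes of a graph and an adversary then picks a path by a logit rule. Mai, Bose, Sinha and Nguyen showed that local optimization on a modified network gives a bounded approximation to the defender's non-convex problem. We give a short, self-contained proof of this guarantee and of the approximation and unimodality theorems leading to it. The main step tests first-order optimality in one explicit direction and reads the result path by path, using only $e^t\ge1+t$. We also give a short proof of their NP-hardness theorem, with affine utilities.

## 1 Introduction

Network interdiction asks how limited resources should be placed against an adversary who travels through a graph. Mai et al. [2023] study an adversary who chooses a path with probability proportional to the exponential of its utility. The defender's payoff is then a non-concave ratio of sums over exponentially many paths.

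Their analysis leads to the following theorem. Make travel between critical nodes expensive, so that paths visiting several of them have relative weight at most $\epsilon'$. Run binary search with a local optimizer on this modified network. After a fixed shift of payoffs, the output is optimal for the *original* game up to the factor

$$(1+\beta_1)(1+\beta_2)(1+\epsilon'\mathcal U).$$

Here $\beta_1,\beta_2$ measure the weight of such paths in the original network, and $\mathcal U$ is a constant of the instance. This is our Theorem 4. Its proof has two parts.

First, the game is compared with a restricted game that excludes paths with several critical nodes. This gives Theorem 2, which contains both "main results" of their Section 5.1.1. We keep their two estimates here, and obtain them in a few lines from one truncated expectation, with no cases on the sign of the rewards.

Second, a local optimum on the modified network must be shown to be nearly a global optimum of the restricted game. This is the long part of the original proof. It changes variables, transfers KKT multipliers between two programs, bounds the gradient of a perturbation, and builds an auxiliary unimodal objective. It then applies Danskin's theorem and the mean value theorem to a value function. We replace these steps with one directional derivative (Lemma 2). Unimodality is no longer an ingredient, and follows as the case $\epsilon'=0$.

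**Notation:** Vectors are bold. All maxima and minima of objectives are over the defender's feasible set $\mathcal X$. For path weights $W_\tau(\mathbf x)$ and a set $A$ of paths, we write $W(A;\mathbf x)=\sum_{\tau\in A}W_\tau(\mathbf x)$.

## 2 Related Work

**Network interdiction.** The model, the algorithm and the theorems proved here are due to Mai et al. [2023], whose adversary follows the route choice model of Fosgerau et al. [2013]. Our comparisons refer only to the arXiv text. The conference version [Mai et al., 2024] adds a method based on path sampling and integer programming. We know of no independent proof of these guarantees.

**Quantal response security games.** For an attacker who picks one target, Yang et al. [2012] combine the parametric approach of Dinkelbach [1967] with an exponential substitution that makes each subproblem convex. Mai et al. use the same substitution. Our test direction comes from it too: it is the initial velocity of a curve that is straight in the substituted variables. Proving global optimality with a direction other than $\mathbf y-\mathbf x$ is the idea of invexity [Hanson, 1981]. What we add is the use of this direction on the modified objective itself, one path at a time.

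**Hardness of commitment.** Our reduction uses familiar devices. Gadgets in series with bypass arcs appear in network pricing [Roch et al., 2005], deterrence thresholds in security games with several attacker resources [Korzhyk et al., 2011], and reductions from independent set in Bayesian Stackelberg games [Letchford et al., 2009].

## 3 Problem Formulation

Let $\Omega$ be the finite, nonempty set of simple paths from an origin $s_o$ to a destination $s_d$ in a directed network. The critical nodes $\mathcal L$ are partitioned into kinds $\mathcal L_1,\dots,\mathcal L_K$, and $\mathcal L(\tau)$ denotes the set of critical nodes on a path $\tau$. The defender chooses coverage probabilities from the nonempty set

$$\mathcal X=\Big\{\mathbf x\in[L^x,U^x]^{\mathcal L}:\ \sum_{s\in\mathcal L_k}x_s\le M_k\ \text{ for all }k\Big\}.$$

A visit to a critical node $s$ pays $v_s(x_s)$ to the adversary and $r_s(x_s)$ to the defender. Other nodes pay a constant to the adversary and nothing to the defender. Let $U(\tau;\mathbf x)$ be the adversary's total payoff along $\tau$. For $\mu>0$, put

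$$W_\tau(\mathbf x)=e^{U(\tau;\mathbf x)/\mu},\qquad R_\tau(\mathbf x)=\sum_{s\in\mathcal L(\tau)}r_s(x_s).$$

The adversary takes $\tau$ with probability $P(\tau)=W_\tau(\mathbf x)/W(\Omega;\mathbf x)$, and the defender solves

$$\max_{\mathbf x\in\mathcal X}\ \mathcal F(\mathbf x)=\sum_{\tau\in\Omega}P(\tau)R_\tau(\mathbf x).\tag{OPT}$$

For $\mu=0$, the adversary takes a best path and breaks ties in the defender's favor, as in the hardness proof of Mai et al. That proof uses utilities with an $x\log x$ term. Affine utilities are enough.

**Theorem 1.** *For $\mu=0$, (OPT) is NP-hard, even when every $v_s$ is affine and decreasing and every $r_s$ is affine and increasing.*

*Proof.* We reduce from maximum independent set, which is NP-hard [Garey and Johnson, 1979]. Let $(V,E)$ be a graph without isolated vertices, with independence number $\alpha$.

Join $|V|$ stages in series at non-critical nodes of utility zero. Stage $u$ offers a bypass arc and a chain of critical nodes $(u,e)$, one for each edge $e\ni u$. The two nodes belonging to an edge form a kind with one resource. Take $[L^x,U^x]=[0,1]$, and for $s=(u,e)$ set

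$$v_s(x_s)=1-x_s,\qquad r_s(x_s)=x_s-1-1/\deg u.$$

Let $D_u=\sum_{e\ni u}(1-x_{(u,e)})\ge0$. Chain $u$ pays $D_u$ to the adversary and $-D_u-1$ to the defender, while the bypass pays both zero. So the adversary uses the bypass exactly at the stages in $I(\mathbf x)=\{u:D_u=0\}$, and

$$\mathcal F(\mathbf x)=|I(\mathbf x)|-|V|-\sum_uD_u.$$

Since each edge has one resource, $I(\mathbf x)$ is independent and $\sum_uD_u\ge|E|$. Hence $\mathcal F\le\alpha-|V|-|E|$. To attain equality, fix a maximum independent set and give each edge's resource entirely to one endpoint, choosing the endpoint in that set when there is one. Thus the optimal value determines $\alpha$. ∎

The rest of the paper does not use Theorem 1.

## 4 Binary Search with a Local Optimizer

From now on $\mu>0$. As in the approximation results of Mai et al., we assume

$$v_s(x_s)=w^f_sx_s+t^f_s,\qquad r_s(x_s)=w^l_sx_s+t^l_s,\qquad w^f_s<0<w^l_s.$$

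Put

$$c_s=-w^f_s/\mu>0,\qquad \gamma_s=w^l_s/c_s>0,\qquad \kappa=\max_{\mathbf x}\sum_{s\in\mathcal L}|r_s(x_s)|.$$

Then $|r_s|\le\kappa$ and $|R_\tau|\le\kappa$ on $\mathcal X$. Also, $W_\tau(\mathbf x)$ is a positive constant times $\prod_{s\in\mathcal L(\tau)}e^{-c_sx_s}$, so it is nonincreasing in each coordinate.

The algorithm searches over a payoff level $\delta$, and at each level it locally maximizes

$$g(\mathbf x,\delta)=\sum_{\tau\in\Omega}W_\tau(\mathbf x)\big(R_\tau(\mathbf x)-\delta\big).$$

Call $\mathbf x\in\mathcal X$ *stationary* for $g(\cdot,\delta)$ if $\nabla_{\mathbf x}g(\mathbf x,\delta)\cdot(\mathbf y-\mathbf x)\le0$ for all $\mathbf y\in\mathcal X$. Every local maximizer is stationary, because $\mathcal X$ is convex.

An *output* of binary search is any pair $(\bar{\mathbf x},\bar\delta)$ such that $\bar{\mathbf x}$ is stationary for $g(\cdot,\bar\delta)$ and $g(\bar{\mathbf x},\bar\delta)=0$. The original analysis also takes the search tolerance to be zero.

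## 5 Approximation Guarantees

**The restricted problem.** Let $\Delta(s)$ be the set of paths whose only critical node is $s$, and let $\Delta^+(s)$ be the set of all other paths through $s$. Let $\Delta$ be the set of paths with at most one critical node, assumed nonempty. The restricted objective and its binary search subproblem are

$$\widetilde{\mathcal F}(\mathbf x)=\frac{\sum_{\tau\in\Delta}W_\tau(\mathbf x)R_\tau(\mathbf x)}{W(\Delta;\mathbf x)},\qquad \widetilde g(\mathbf x,\delta)=\sum_{\tau\in\Delta}W_\tau(\mathbf x)\big(R_\tau(\mathbf x)-\delta\big).$$

**Remark 1.** Mai et al. sum over $\bigcup_s\Delta(s)$, and their proof tacitly assumes that every path meets $\mathcal L$. In that case the two definitions coincide. Otherwise the paths avoiding $\mathcal L$ must be kept, as we do, or the guarantee fails.

For example, take the two paths $s_os_d$ and $s_o\,s\,s_d$, with $\mu=1$, $v_s=-2x$, $r_s=x$ and $\mathcal X=[0,1]$. Their parameters $\beta_1,\beta_2$ vanish, and dropping the first path gives the restricted objective $x$. Yet $\mathcal F(x)=x/(1+e^{2x})$ is larger at $1/2$ than at $1$.

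### 5.1 Relation to the Original Problem

#### 5.1.1 Result

Let $\beta_1,\beta_2\ge0$ satisfy, for all $\mathbf x\in\mathcal X$ and $s\in\mathcal L$,

$$W(\Delta^+(s);\mathbf x)\le\beta_1W(\Delta(s);\mathbf x),\qquad W(\Omega\setminus\Delta;\mathbf x)\le\beta_2W(\Delta;\mathbf x).\tag{1}$$

The parameters of Mai et al., defined as maximal ratios, satisfy (1). Put

$$B=(1+\beta_1)(1+\beta_2),\qquad m=\kappa+\min\widetilde{\mathcal F}\ge0.$$

Statements that divide by $m$ assume $m>0$, as do the original formulas.

**Theorem 2.** *Let $\mathbf x\in\mathcal X$ and $\epsilon\ge0$.*

*(a) If $\widetilde{\mathcal F}(\mathbf x)\ge(1-\epsilon)\max\widetilde{\mathcal F}$, then*

$$\mathcal F(\mathbf x)\ge\frac{(1-\epsilon)\max\mathcal F}{B}-\kappa\,\frac{\epsilon+\beta_1+\beta_2+\beta_1\beta_2}{B}.$$

*(b) If $\widetilde{\mathcal F}(\mathbf x)\ge\max\widetilde{\mathcal F}-\epsilon$, then, with $\eta=B(1+\epsilon/m)$,*

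$$\mathcal F(\mathbf x)\ge\frac{\max\mathcal F}{\eta}-\kappa\,\frac{\eta-1}{\eta}.$$

The case $\epsilon=0$ is the guarantee for an exact solution of the restricted problem.

#### 5.1.2 Proof

**Lemma 1.** *On $\mathcal X$, we have $\mathcal F+\kappa\le(1+\beta_1)(\widetilde{\mathcal F}+\kappa)$ and $\widetilde{\mathcal F}+\kappa\le(1+\beta_2)(\mathcal F+\kappa)$.*

*Proof.* Fix $\mathbf x$ and let $J=\sum_{\tau\in\Delta}P(\tau)(R_\tau+\kappa)\ge0$. By (1), $\widetilde{\mathcal F}+\kappa=J/P(\Delta)$ lies in $[J,(1+\beta_2)J]$.

For $\tau\notin\Delta$ we have $0\le R_\tau+\kappa\le\sum_{s\in\mathcal L(\tau)}(r_s+\kappa)$. Since each $r_s+\kappa\ge0$, (1) gives

$$0\le\mathcal F+\kappa-J\le\sum_s(r_s+\kappa)P(\Delta^+(s))\le\beta_1\sum_s(r_s+\kappa)P(\Delta(s))\le\beta_1J.$$

So $\mathcal F+\kappa$ lies in $[J,(1+\beta_1)J]$, and both claims follow. ∎

*Completing the proof of Theorem 2.* If $\widetilde{\mathcal F}(\mathbf x)+\kappa\ge t(\max\widetilde{\mathcal F}+\kappa)$ for some $t\ge0$, then Lemma 1 gives

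$$\mathcal F(\mathbf x)+\kappa\ge t\,(\max\mathcal F+\kappa)/B.$$

In (a) we may take $t=\max(0,1-\epsilon)$. In (b) we may take $t=1/(1+\epsilon/m)$, because $\epsilon\le(\epsilon/m)(\widetilde{\mathcal F}(\mathbf x)+\kappa)$. Subtracting $\kappa$ gives the stated bounds. ∎

### 5.2 From Local to Global Optimality

#### 5.2.1 Results

**The modified network.** The modification of Mai et al. adds travel costs to paths with several critical nodes and leaves the restricted paths unchanged. The new weights are therefore $W'_\tau=\theta_\tau W_\tau$, for constants $\theta_\tau\in[0,1]$ with $\theta_\tau=1$ on $\Delta$. The costs are chosen so that

$$W'(\Delta^+(s);\mathbf x)\le\epsilon'\,W'(\Delta(s)\cup\Delta^+(s);\mathbf x)\qquad(s\in\mathcal L,\ \mathbf x\in\mathcal X).\tag{2}$$

They impose a second condition, which we do not need. Let $g'$ be the function $g$ formed with the weights $W'$.

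Let $\mathbf x^{\rm lo}$ and $\mathbf x^{\rm hi}$ have all coordinates equal to $L^x$ and $U^x$, respectively. Define

$$\rho^s=W(\Delta(s)\cup\Delta^+(s);\mathbf x^{\rm lo}),\qquad \lambda=W(\Delta;\mathbf x^{\rm hi}),\qquad \Gamma(\delta)=\sum_{s\in\mathcal L}(\kappa+|\delta|+\gamma_s)\rho^s.$$

Since $\mathcal X$ is nonempty, it contains $\mathbf x^{\rm lo}$. Hence (2) gives

$$W'(\Delta^+(s);\mathbf x^{\rm lo})\le\epsilon'\rho^s.\tag{3}$$

**Theorem 3 (Unimodality).** *For every $\delta$, every stationary point of $\widetilde g(\cdot,\delta)$ is a global maximizer on $\mathcal X$.*

**Theorem 4 (Main theorem).** *Every output $(\bar{\mathbf x},\bar\delta)$ of binary search on the modified network satisfies*

$$\widetilde{\mathcal F}(\bar{\mathbf x})\ge\max\widetilde{\mathcal F}-\frac{2\epsilon'\,\Gamma(\bar\delta)}{\lambda}\tag{4}$$

*and*

$$\mathcal F(\bar{\mathbf x})\ge\frac{\max\mathcal F}{\bar\eta}-\kappa\,\frac{\bar\eta-1}{\bar\eta},\qquad \bar\eta=(1+\beta_1)(1+\beta_2)(1+\epsilon'\mathcal U),\tag{5}$$

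*where $\mathcal U=2\Gamma(\kappa)/(\lambda m)$ does not involve $\epsilon'$, $\beta_1$ or $\beta_2$.*

#### 5.2.2 Proofs

Both theorems follow from one inequality.

**Lemma 2.** *If $\mathbf x$ is stationary for $g'(\cdot,\delta)$, then every $\mathbf y\in\mathcal X$ satisfies*

$$\widetilde g(\mathbf y,\delta)\le g'(\mathbf x,\delta)+\epsilon'\,\Gamma(\delta).$$

*Proof.* Put $z_s=e^{-c_s(y_s-x_s)}$ and $d_s=(1-z_s)/c_s$. Applying $e^t\ge1+t$ at $t=\pm c_s(y_s-x_s)$ gives

$$z_s(y_s-x_s)\le d_s\le y_s-x_s.\tag{6}$$

Thus $d_s$ has the sign of $y_s-x_s$, so $\mathbf x+t\mathbf d$ satisfies the box constraints for small $t>0$. It also satisfies the budgets, because it is coordinatewise at most $\mathbf x+t(\mathbf y-\mathbf x)$. Stationarity therefore gives $\nabla_{\mathbf x}g'(\mathbf x,\delta)\cdot\mathbf d\le0$. Adding $g'(\mathbf x,\delta)$ to both sides and using the product rule, we obtain

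$$\sum_{\tau\in\Omega}W'_\tau(\mathbf x)\Big[\big(R_\tau(\mathbf x)-\delta\big)\Big(1-\sum_{s\in\mathcal L(\tau)}c_sd_s\Big)+\sum_{s\in\mathcal L(\tau)}w^l_sd_s\Big]\le g'(\mathbf x,\delta).\tag{7}$$

We bound each term on the left from below.

*Paths in $\Delta$.* For $\tau\in\Delta(s)$, the bracket equals $z_s(r_s(x_s)-\delta)+w^l_sd_s$. By (6), this is at least $z_s(r_s(y_s)-\delta)$. Since $W'_\tau(\mathbf x)z_s=W_\tau(\mathbf y)$, the term is at least $W_\tau(\mathbf y)(R_\tau(\mathbf y)-\delta)$. The same holds with equality if $\tau$ has no critical node. These paths therefore contribute at least $\widetilde g(\mathbf y,\delta)$.

*Paths outside $\Delta$.* Let $\tau$ have $n\ge2$ critical nodes, and let the sums run over them. Then $1-\sum c_sd_s=\sum z_s-(n-1)$ is a difference of two numbers in $[0,\sum\max(1,z_s)]$. Also, $w^l_sd_s=\gamma_s(1-z_s)\ge-\gamma_s\max(1,z_s)$. So the bracket is at least

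$$-\sum_{s\in\mathcal L(\tau)}(\kappa+|\delta|+\gamma_s)\max(1,z_s).$$

Now $W'_\tau(\mathbf x)z_s$ is the weight of $\tau$ after $x_s$ alone is changed to $y_s$. By monotonicity, $W'_\tau(\mathbf x)\max(1,z_s)\le W'_\tau(\mathbf x^{\rm lo})$. By (3), these paths contribute at least

$$-\sum_{s\in\mathcal L}(\kappa+|\delta|+\gamma_s)\,W'(\Delta^+(s);\mathbf x^{\rm lo})\ge-\epsilon'\,\Gamma(\delta).$$

Substituting both contributions into (7) proves the lemma. ∎

*Completing the proof of Theorem 3.* Apply Lemma 2 with $\theta_\tau=0$ outside $\Delta$. Then $g'=\widetilde g$, and (2) holds with $\epsilon'=0$. ∎

*Completing the proof of Theorem 4.* Since $g'(\bar{\mathbf x},\bar\delta)=0$, Lemma 2 gives $\widetilde g(\mathbf y,\bar\delta)\le\epsilon'\Gamma(\bar\delta)$ for all $\mathbf y\in\mathcal X$. The same equation, together with monotonicity and (3), gives

$$\widetilde g(\bar{\mathbf x},\bar\delta)=-\sum_{\tau\notin\Delta}W'_\tau(\bar{\mathbf x})\big(R_\tau(\bar{\mathbf x})-\bar\delta\big)\ge-(\kappa+|\bar\delta|)\sum_s\epsilon'\rho^s\ge-\epsilon'\Gamma(\bar\delta).$$

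On $\mathcal X$ we have $\widetilde g(\cdot,\bar\delta)=W(\Delta;\cdot)(\widetilde{\mathcal F}-\bar\delta)$ and $W(\Delta;\cdot)\ge\lambda$. Therefore

$$\max\widetilde{\mathcal F}\le\bar\delta+\epsilon'\Gamma(\bar\delta)/\lambda,\qquad \widetilde{\mathcal F}(\bar{\mathbf x})\ge\bar\delta-\epsilon'\Gamma(\bar\delta)/\lambda,$$

which proves (4).

Finally, $g'(\bar{\mathbf x},\bar\delta)=0$ makes $\bar\delta$ a weighted average of path rewards, so $|\bar\delta|\le\kappa$. Theorem 2(b) with $\epsilon=2\epsilon'\Gamma(\kappa)/\lambda$ now gives (5). ∎

**Remark 2 (The constant).** Mai et al. state (4) with the error $\epsilon'(\mathcal H+2\mathcal C)/\lambda$. Their printed $\mathcal H$ contains a free index $j$, so a comparison requires interpreting it. Restoring the dropped sum over $j$, writing $|\bar\delta|$ for $\bar\delta$, and correcting the coefficients in their derivative estimate gives

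$$\mathcal H=2\sum_{j\in\mathcal L}\big(\gamma_j\rho^j+\mathcal C\big)\,e^{c_j(U^x-L^x)},\qquad \mathcal C=\kappa\max_s\rho^s+|\bar\delta|\,W(\Omega;\mathbf x^{\rm lo}).$$

Term by term, $2\Gamma(\bar\delta)\le\mathcal H$. So (4) is at least as strong as the bound their argument yields, and it avoids the factors $e^{c_j(U^x-L^x)}$.

## 6 Conclusion

The approximation guarantee of Mai et al. rests on two elementary facts. A truncated expectation compares the original and restricted games, and one feasible direction compares a stationary point with every other strategy. Neither argument uses the graph structure. Both apply to any logit adversary who chooses from a finite family of sets of targets with additive affine payoffs of the same signs.
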